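# The Privacy Limit of Data-Independent Noise for Sharing Multi-Attribute Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attributes of one person are often held by different organizations, each of which perturbs its own part. Yamamoto and Shibuya showed that correlating the noise of symmetric randomized responses strengthens the privacy of the entire record without changing the distortion matrix of any attribute. Their noise can be drawn before the data are seen. We determine how far this approach can go for arbitrary distortion matrices $W_1,\dots,W_k$ on finite alphabets. For bounded per-attribute privacy levels $\epsilon_i$, the best level for the record is $\sum_i R(W_i)+O(\sqrt{k\log k})$, where $R$ is given by a convex program for one attribute. For symmetric randomized response, $R$ equals the Shannon capacity $C$, the rate available to a party who sees the whole record. For attributes with $a$ values, however, the supremum of $R/C$ is exactly $a$. We also show that shared entanglement can overcome this lower bound. If all $\epsilon_i\le1$, non-communicating holders with one qutrit each and a shared secret bit attain $\sum_i C(W_i)+O(\sum_i\epsilon_i^3+\sqrt{k\log k})$. On explicit examples with small $\epsilon_i$ and large $k$, this beats all data-independent classical noise by a factor arbitrarily close to $a$, although inputs and outputs remain classical.

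**Index Terms:** differential privacy, randomized response, correlated noise, lower bound, entanglement

## I. Introduction

Analyses of personal data increasingly combine attributes from several sources, such as a hospital, a laboratory, and an insurer. Randomized response [2] can protect each attribute. When the attributes are perturbed independently, however, their privacy levels add up [3], and the linked record is only weakly protected.

Yamamoto and Shibuya [1] proposed to fix the randomized response of each attribute and choose the joint distribution that minimizes the privacy level of the record. They gave a linear program and a heuristic, and named numeric data as a direction for further work. An entry of their distortion matrices depends only on which attributes change. The set of changed attributes can therefore be drawn in advance, and no holder needs to see another holder's data.

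In this study, we ask what any mechanism with this property can achieve when the per-attribute matrices are arbitrary. This setting includes asymmetric survey designs [4] and discretized numeric mechanisms. All alphabets are finite. Our contributions are as follows.

1. We prove that every mechanism based on data-independent classical noise has privacy level at least $\sum_iR(W_i)$. We match this bound up to an error that is independent of the alphabet sizes and is $O(\sqrt{k\log k})$ for bounded levels (Theorem 1).

2. For levels $\epsilon_i\le1$, we construct a mechanism for non-communicating holders who share an entangled state. Its asymptotic cost per attribute is within $O(\epsilon_i^3)$ of what a party holding the whole record can achieve (Theorem 2).

3. For $a$-valued attributes, we show that the worst-case asymptotic loss from data-independent noise is exactly a factor of $a$. The same factor is the supremum of the gain from entanglement (Theorem 3).

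Section II reviews related work, and Section III fixes the model. Section IV gives the lower bound and the constructions. Section V evaluates them on examples, and Section VI concludes.

## II. Related Work

### A. Correlated Noise for Attribute Data

Bun, Nelson, and Stemmer [5] showed that composed binary randomized response is close to a mechanism with a much smaller pure privacy level. We use their idea of removing atypical noise. Ohrimenko, Wirth, and Wu [6] used input symmetry to precompute such noise. These works and [1] are the closest to ours, and all three concern symmetric randomized response. We will see that data independence costs nothing to first order in that case. Correlating noise across different individuals is studied in [7], [8].

For a party who sees the whole record, capacity appears for the same reason as in the reverse Shannon theorem [9]. We include this case only as a baseline.

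### B. Channel Divergences and Entanglement

The quantity $R(W,Q)$ below is Gour's maximal extension of relative entropy to classical channels [10], evaluated against a constant channel. Lemma 1 is essentially his formula. We show that its minimum over $Q$ is the exact privacy cost per attribute under arbitrarily correlated noise. The lower bound passes through maximal leakage [11] and an optimality condition like that for log-optimal portfolios [12].

Entanglement can improve privacy when the protected data are themselves quantum states [13], and quantum communication can help in two-party private computation [14]. In our setting the data are classical and the holders exchange no messages. Our lower bound acts as a many-party Bell inequality, and its violation is related in spirit to [15]. The contour integral in our construction is a standard device from complex interpolation [16].

## III. Preliminaries

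### A. Differential Privacy

**Definition 1.** The *privacy level* $\epsilon(P)$ of a mechanism $P$ is the least $\epsilon$ such that $P(y|x)\le e^\epsilon P(y|x')$ for all $x,x',y$.

Attribute $i\in\{1,\dots,k\}$ has a prescribed distortion matrix $W_i$ with positive entries and level at most $\epsilon_i$, where $\epsilon_i>0$. Throughout, we write

$$S=\sum_i\epsilon_i^2,\qquad \bar\epsilon=\max_i\epsilon_i,\qquad T=\ln(16k)+2\bar\epsilon,$$

$$\eta=2e^{-T},\qquad \Delta=\sqrt{2ST}+3T.$$

For bounded levels, $\Delta=O(\sqrt{k\log k})$.

### B. Randomized Response for Multiple Attributes

A mechanism $P(\mathbf y|\mathbf x)$ on records is *admissible* if, for every $\mathbf x$ and $i$, the output $y_i$ has distribution $W_i(\cdot|x_i)$. As in [1], the level $\epsilon_i$ refers to this marginal, and $\epsilon(P)$ refers to changing the whole record.

**Definition 2.** We consider three classes of mechanisms.

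- A *separated* mechanism draws a secret seed independently of the data. Holder $i$ computes $y_i$ from $x_i$, the seed, and private coins. Equivalently, $y_i=F_i(x_i)$ for jointly distributed random functions $F_1,\dots,F_k$.
- An *entangled* mechanism has $P(\mathbf y|\mathbf x)=\operatorname{tr}\bigl(\rho\bigotimes_iM_i(y_i|x_i)\bigr)$. Here $\rho$ is a density matrix, $M_i(y|x)\succeq0$, and $\sum_yM_i(y|x)=I$.
- A *central* mechanism is arbitrary.

The observer sees only $\mathbf y$. Let $\epsilon_{\rm sep}$, $\epsilon_{\rm ent}$, and $\epsilon_{\rm cen}$ be the infima of $\epsilon(P)$ over admissible mechanisms in these classes. A diagonal $\rho$ can store a classical seed, so

$$\epsilon_{\rm cen}\le\epsilon_{\rm ent}\le\epsilon_{\rm sep}\le\sum_i\epsilon_i .$$

Both methods of [1] produce separated mechanisms.

### C. Divergences

For distributions $p,q$ and $\gamma>0$, let

$$H_\gamma(p,q)=\sum_y\bigl(p(y)-\gamma q(y)\bigr)_+-(1-\gamma)_+\ \ge0 .$$

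Taylor's formula for $u\ln u$ at $u=1$ gives the standard identity $D(p\|q)=\int_0^\infty H_\gamma(p,q)\,d\gamma/\gamma$ for relative entropy. Writing $W^x=W(\cdot|x)$, define

$$C(W)=\min_Q\ \max_x\int_0^\infty H_\gamma(W^x,Q)\frac{d\gamma}{\gamma},\tag{1}$$

$$R(W)=\min_Q\int_0^\infty \max_xH_\gamma(W^x,Q)\frac{d\gamma}{\gamma}.\tag{2}$$

Formula (1) is the minimax expression for Shannon capacity [12]. Formula (2) moves the maximum inside the integral. We denote its integral by $R(W,Q)$, which is convex in $Q$.

Blackwell's theorem [17] states that, on finite sets, a stochastic matrix mapping $\pi$ to $p$ and $\sigma$ to $q$ exists if and only if $H_\gamma(\pi,\sigma)\ge H_\gamma(p,q)$ for all $\gamma>0$. Call $(\pi,\sigma)$ a *seed pair* for $(W,Q)$ if, for every $x$, some stochastic matrix $K_x$ maps $\pi$ to $W^x$ and $\sigma$ to $Q$.

**Lemma 1** (cf. [10]). *Every seed pair satisfies $D(\pi\|\sigma)\ge R(W,Q)$. If $Q>0$, some seed pair attains equality and has all ratios $\pi/\sigma$ between the least and greatest values of $W(y|x)/Q(y)$.*

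*Proof.* The inequality follows by integrating Blackwell's condition.

The function $\Gamma(\gamma)=\max_x\sum_y(W(y|x)-\gamma Q(y))_+$ is convex and piecewise linear. It equals $1-\gamma$ below the least ratio and $0$ above the greatest. Let $\sigma(u)$ be its increase in slope at the breakpoint $u$, and let $\pi(u)=u\sigma(u)$. Then $\Gamma(\gamma)=\sum_u(\pi(u)-\gamma\sigma(u))_+$. The value and slope at $0$ show that $\pi$ and $\sigma$ are distributions. Hence $H_\gamma(\pi,\sigma)=\max_xH_\gamma(W^x,Q)$, and Blackwell's theorem supplies the $K_x$. ∎

## IV. Methods

We first prove the lower bound for separated mechanisms and match it. We then construct the entangled mechanism.

### A. Lower Bound for Data-Independent Noise

Let $\lambda_i(x|y)$ be any stochastic rule for guessing the $i$-th input from the $i$-th output. For a function $f$ from inputs to outputs, put $\Lambda_i(f)=\sum_x\lambda_i(x|f(x))$. For a separated mechanism $P$,

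$$e^{\epsilon(P)}\ge\sum_{\mathbf y}\max_{\mathbf x}P(\mathbf y|\mathbf x)\ge\sum_{\mathbf x,\mathbf y}P(\mathbf y|\mathbf x)\prod_i\lambda_i(x_i|y_i)=\mathbb E\prod_i\Lambda_i(F_i).$$

The first inequality compares every input with one fixed input. Jensen's inequality now gives

$$\epsilon(P)\ge\sum_i\mathbb E\ln\Lambda_i(F_i).\tag{3}$$

The correlations among the $F_i$ have disappeared, so each attribute can be treated alone.

#### 1) Binary Attributes

Suppose that every attribute uses

$$W(1|0)=q-\delta,\qquad W(1|1)=q+\delta,\qquad 0<\delta<q\le\tfrac12.\tag{4}$$

Let $\beta=\delta/q$, and guess $x=y$ with probability $(1+\beta)/2$. Then $\Lambda(f)$ is $1$ for a constant function, $1+\beta$ for the identity, and $1-\beta$ for negation.

If negation has probability $u$, admissibility forces $u\le q-\delta$ and gives the identity probability $u+2\delta$. Thus $\mathbb E\ln\Lambda=2\delta\ln(1+\beta)+u\ln(1-\beta^2)$, which decreases in $u$. By (3),

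$$\epsilon_{\rm sep}\ge k\bigl[(q+\delta)\ln(1+\beta)+(q-\delta)\ln(1-\beta)\bigr].\tag{5}$$

#### 2) General Attributes

In general, we let the guessing rule depend on the distribution of $F_i$.

**Lemma 2.** *If $F(x)$ has distribution $W^x$ for every $x$, then some rule $\lambda$ satisfies $\mathbb E\ln\Lambda(F)\ge R(W)$.*

*Proof.* Let $\pi$ be the distribution of $F$, restricted to its support. Choose $\lambda$ to maximize the upper semicontinuous function $\sum_f\pi(f)\ln\Lambda(f)$. Uniform guessing gives the value $0$, so all $\Lambda(f)$ are positive at the maximum. Put

$$\sigma(f)=\frac{\pi(f)}{\Lambda(f)},\qquad s(x,y)=\sum_{f:\,f(x)=y}\sigma(f),\qquad Q(y)=\max_xs(x,y).$$

The partial derivative of the objective in $\lambda(x|y)$ is $s(x,y)$. By optimality, $\lambda(\cdot|y)$ is supported on maximizers of $s(\cdot,y)$. Therefore

$$\sum_yQ(y)=\sum_{x,y}\lambda(x|y)s(x,y)=\sum_f\sigma(f)\Lambda(f)=1 .$$

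The total mass $\mu$ of $\sigma$ equals $\sum_ys(x,y)$ for every $x$, so $\mu\le1$. Let $K_x$ send $f$ to $f(x)$. If $\mu<1$, add a point $\bot$ with $\pi(\bot)=0$ and $\sigma(\bot)=1-\mu$, and let $K_x$ send it to $y$ with probability $(Q(y)-s(x,y))/(1-\mu)$. If $\mu=1$, then $s(x,\cdot)=Q$ already.

In both cases $(\pi,\sigma)$ is a seed pair for $(W,Q)$. Lemma 1 gives $\mathbb E\ln\Lambda(F)=D(\pi\|\sigma)\ge R(W)$. ∎

### B. Matching Construction

We choose a reference distribution, remove atypical seeds, and then restore the marginals exactly.

**Lemma 3.** *If $W$ has level at most $\epsilon$, each of (1) and (2) has a minimizer $Q$ for which all values $\ln(W(y|x)/Q(y))$ lie in one interval of length $2\epsilon$ containing $0$.*

*Proof.* Each objective is lower semicontinuous by Fatou's lemma, and is finite exactly when $Q>0$. Among its compact set of minimizers, choose one minimizing $\sum_{x,y}Q(y)^2/W(y|x)$.

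Suppose that $Q(y)/W(y|x)>Q(y')/W(y'|x)$ for all $x$. Move a sufficiently small mass of $Q$ from $y$ to $y'$. For each $x$ and each convex $\varphi$, this does not increase $\mathbb E_{W^x}\varphi(Q/W^x)$, and it strictly decreases it for $\varphi(u)=u^2$. Taking $\varphi(u)=(1-\gamma u)_+$ shows that the new $Q$ is still a minimizer, a contradiction.

Hence, for all $y,y'$, some $x$ has $W(y'|x)/Q(y')\le W(y|x)/Q(y)$. Changing the input on either side costs at most a factor $e^\epsilon$, so all ratios are within a factor $e^{2\epsilon}$ of one another. Their average under $Q$ is $1$ for each $x$, so the interval contains $0$. ∎

**Lemma 4.** *Suppose that $\ln(\pi_i/\sigma_i)$ takes values in an interval of length $2\epsilon_i$. There is a distribution $\Pi$ whose $i$-th marginal lies between $(1-\eta)\pi_i$ and $(1+\eta)\pi_i$, and*

$$\Pi\le\exp\Bigl(\sum_iD(\pi_i\|\sigma_i)+\sqrt{2ST}+T\Bigr)\bigotimes_i\sigma_i .$$

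*Proof.* Condition $\bigotimes_i\pi_i$ on the event

$$\mathcal E=\Bigl\{\sum_i\Bigl[\ln\frac{\pi_i(\omega_i)}{\sigma_i(\omega_i)}-D(\pi_i\|\sigma_i)\Bigr]\le\sqrt{2ST}+2\bar\epsilon\Bigr\}.$$

Each summand has mean zero and is at most $2\bar\epsilon$. Hoeffding's inequality for the other summands gives $\Pr[\mathcal E\mid\omega_i]\ge1-e^{-T}=1-\eta/2$. Conditioning therefore multiplies $\pi_i(\omega_i)$ by $\Pr[\mathcal E\mid\omega_i]/\Pr[\mathcal E]\in[1-\eta,1+\eta]$. The pointwise bound follows from $2\bar\epsilon-\ln\Pr[\mathcal E]\le T$. ∎

**Lemma 5.** *Let $Q=\bigotimes_iQ_i$, where $e^{-2\bar\epsilon}\le W_i(y|x)/Q_i(y)\le e^{2\bar\epsilon}$. Suppose that a mechanism in one of the three classes satisfies $P(\mathbf y|\mathbf x)\le e^LQ(\mathbf y)$ and has marginals $W_i'$ between $(1-\eta)W_i$ and $(1+\eta)W_i$. Then the same class contains an admissible mechanism of level at most $L+2T$.*

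*Proof.* Put $\alpha=\eta e^{-2\bar\epsilon}$, and define $U_i$ by

$$W_i=\alpha Q_i+(1-\alpha)\bigl[(1-2\eta)W_i'+2\eta U_i\bigr].\tag{6}$$

Since $\alpha Q_i\le\eta W_i$ and $(1-2\eta)W_i'\le(1-\eta)W_i$, each $U_i$ is a distribution for each input. The lower bound on $W_i'$ gives $(1-\alpha)2\eta U_i\le4\eta W_i$. Hence $2\eta U_i\le8\eta W_i\le Q_i/k$.

Define $P^*$ using a shared secret coin. With probability $\alpha$, output a sample from $Q$. Otherwise, run $P$ and independently replace each $y_i$, with probability $2\eta$, by a sample from $U_i$. By (6), $P^*$ is admissible. In the separated and entangled classes, $W_i'$ and $U_i$ depend only on $x_i$, so $P^*$ stays in the class.

The bound $P\le e^LQ$ also holds for the marginal on any set of outputs. Summing over the set of replaced outputs bounds the second branch by $e^L(1+1/k)^kQ$. Since $L\ge0$, we obtain $\alpha Q\le P^*\le e^{L+1}Q$. Finally, $1+\ln(1/\alpha)=1+\ln(8k)+4\bar\epsilon\le2T$. ∎

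**Theorem 1.** *For all positive distortion matrices $W_1,\dots,W_k$ on finite alphabets,*

$$\sum_iR(W_i)\le\epsilon_{\rm sep}\le\sum_iR(W_i)+\Delta .$$

*For comparison, $\sum_iC(W_i)\le\epsilon_{\rm cen}\le\sum_iC(W_i)+\Delta$.*

*Proof.* The lower bound on $\epsilon_{\rm sep}$ follows from (3) and Lemma 2.

For the upper bound, take minimizers $Q_i$ of (2) from Lemma 3 and optimal seed pairs from Lemma 1. Draw the seed $(\omega_1,\dots,\omega_k)$ from the distribution $\Pi$ of Lemma 4. Holder $i$ applies its matrix $K_{x_i}$ to $\omega_i$. This matrix maps $\pi_i$ to $W_i^{x_i}$ and $\sigma_i$ to $Q_i$, so Lemma 5 applies with $L=\sum_iR(W_i)+\sqrt{2ST}+T$.

For the central upper bound, take minimizers $Q_i$ of (1) from Lemma 3. Apply Lemma 4 to the pairs $(W_i^{x_i},Q_i)$ separately for each record, and then apply Lemma 5. For the central lower bound, independent capacity-achieving inputs give

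$$\epsilon(P)\ge I(\mathbf X;\mathbf Y)\ge\sum_iI(X_i;Y_i)=\sum_iC(W_i).\qquad∎$$

### C. Construction with Entanglement

By Lemma 1, a classical seed pair must dominate the whole curve $H_\gamma(W^x,Q)$ for every input. For small $\epsilon$, a quantum state only has to account for the largest variance of the privacy loss. Higher moments can be absorbed at cost $O(\epsilon^3)$. All constants in this subsection are absolute.

#### 1) One Attribute

For measurement operators $M(y|x)$, write $\|v\|_{y|x}=\|M(y|x)^{1/2}v\|$. Note that $\sum_y\|v\|_{y|x}^2=\|v\|^2$.

**Lemma 6.** *There is a constant $c_0$ with the following property. Let $W$ have level at most $\epsilon\in(0,1]$, and let $Q$ be a minimizer of (1) from Lemma 3. There are measurements $M(y|x)$ on $\mathbb C^3$ and an entire function $\psi:\mathbb C\to\mathbb C^3$ such that:*

- *(a) $\|\psi(0)\|_{y|x}^2=W(y|x)$ and $M(y|x)\preceq c_0\epsilon^{-3}W(y|x)I$;*
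- *(b) $\|\psi(z)\|^2\le\exp(c_0u^2\epsilon^2)$ when $u=\operatorname{Re}z\in[-\frac12,\frac12]$;*
- *(c) $\|\psi(z)\|_{y|x}^2\le Q(y)\exp(C(W)+c_0\epsilon^3)$ when $\operatorname{Re}z=\frac12$.*

*Proof.* **Equalizing the variances.** Let

$$D_x=D(W^x\|Q),\qquad g_x(y)=\ln\frac{W(y|x)}{Q(y)}-D_x .$$

For $y\sim W^x$, the variable $g_x$ has mean zero and lies in an interval of length $2\epsilon$. Thus $|g_x|\le2\epsilon$, and its variance $V_x$ is at most $\epsilon^2$. Taylor expansion gives $D_x=\ln\mathbb Ee^{-g_x}=V_x/2+O(\epsilon^3)$. With $V=\max_xV_x$, it follows that

$$D_x+\frac{V-V_x}{2}=\frac V2+O(\epsilon^3)=C(W)+O(\epsilon^3).\tag{7}$$

Let $\xi$ be an independent uniform sign, and put $h=g_x(y)+\xi\sqrt{V-V_x}$. For every $x$,

$$|h|\le3\epsilon,\quad \mathbb Eh=0,\quad \mathbb Eh^2=V,\quad |\mathbb Eh^3|\le3\epsilon^3,\quad \mathbb Eh^4\le9\epsilon^4 .$$

**The measurements.** Let $m=(1,-h,h^2/2)^{\mathsf T}$ and

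$$G=\begin{pmatrix}1&0&V/2\\0&V+5\epsilon^3&0\\V/2&0&5\epsilon^3\end{pmatrix}.$$

This matrix does not depend on $x$, and $G\succeq\frac12\epsilon^3I$ because $V\le\epsilon^2\le1$. Moreover,

$$J_x:=G-\mathbb E\,mm^{\mathsf T}=\begin{pmatrix}0&0&0\\0&5\epsilon^3&\mathbb Eh^3/2\\0&\mathbb Eh^3/2&5\epsilon^3-\mathbb Eh^4/4\end{pmatrix}$$

has eigenvalues in $[0,7\epsilon^3]$ by Gershgorin's theorem. With $\kappa=168\epsilon^3$, define

$$M(y|x)=W(y|x)\,G^{-1/2}\bigl(\mathbb E_\xi\,mm^{\mathsf T}+J_x\bigr)G^{-1/2},$$

$$\psi(z)=e^{\kappa(z^2-z^4)}\,G^{1/2}(1,z,z^2)^{\mathsf T}.$$

The operators $M(y|x)$ are positive semidefinite and sum over $y$ to $I$. The matrix in parentheses has upper-left entry $1$ and norm $O(1)$, which proves (a).

**The estimates.** Every complex $\zeta$ satisfies

$$|e^\zeta(1-\zeta+\zeta^2/2)|\le e^{|\zeta|^3}.\tag{8}$$

Indeed, the function inside the modulus has derivative $e^\zeta\zeta^2/2$. For $|\zeta|\le\sqrt2$, the left side is therefore at most $1+e^{|\zeta|}|\zeta|^3/6\le1+|\zeta|^3$. For larger $|\zeta|$, it is at most $e^{2|\zeta|}\le e^{|\zeta|^3}$.

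Let $z=u+\mathrm it$ with $|u|\le\frac12$, and let $N=|z|^2+|z|^4\ge2|z|^3$. By (8), $|2uh|\le3$, and $7e^3<141$,

$$|1-zh+z^2h^2/2|^2+7\epsilon^3N\le e^{-2uh}\bigl(e^{27\epsilon^3N}+141\epsilon^3N\bigr)\le e^{-2uh+\kappa N}.$$

Also,

$$2\operatorname{Re}(z^2-z^4)+N=3u^2+48u^4-t^2-(t^2-7u^2)^2\le15u^2 .$$

The quadratic form of $J_x$ at $(1,z,z^2)$ is at most $7\epsilon^3N$. The last two displays therefore give

$$\|\psi(z)\|_{y|x}^2\le W(y|x)\,\mathbb E_\xi\bigl[e^{-2uh}\bigr]\,e^{15\kappa u^2}.\tag{9}$$

Summing over $y$ and using Hoeffding's lemma, $\mathbb Ee^{-2uh}\le e^{18u^2\epsilon^2}$, proves (b). At $u=\frac12$,

$$W(y|x)\,\mathbb E_\xi e^{-h}=Q(y)e^{D_x}\cosh\sqrt{V-V_x}\le Q(y)e^{D_x+(V-V_x)/2}.$$

Together with (7) and (9), this proves (c). ∎

#### 2) $k$ Attributes

**Theorem 2.** *If $\epsilon_i\le1$ for all $i$, then*

$$\sum_iC(W_i)\le\epsilon_{\rm ent}\le\sum_iC(W_i)+O\Bigl(\sum_i\epsilon_i^3+\Delta\Bigr).$$

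*For the upper bound, the holders share only an entangled state with one qutrit each and one secret biased bit.*

*Proof.* The lower bound follows from $\epsilon_{\rm ent}\ge\epsilon_{\rm cen}$. For the upper bound, we may replace each $\epsilon_i$ by $\max(\epsilon_i,1/k)$, since this changes $\sum_i\epsilon_i^3+\Delta$ by at most a constant factor.

Apply Lemma 6 to each attribute. Put $Q=\bigotimes_iQ_i$, $\Psi(z)=\bigotimes_i\psi_i(z)$, and $v=\Psi(0)$. By (a), $v$ is a unit vector whose measurement gives independent perturbation by the $W_i$. For a constant $c_1$ chosen below, let

$$\theta=\frac12\sqrt{\frac{T}{S+T}},\qquad \tau=\frac{c_1T}{\theta}=O(\Delta).$$

For $0<|u|\le\frac12$, define

$$w_u=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{z^2+\tau z}}{z}\,\Psi(z)\,dt,\qquad z=u+\mathrm it .$$

The holders share the state $\hat w=w/\|w\|$, where $w=w_{1/2}$, and apply the measurements of Lemma 6. Call this mechanism $P$. We check the two hypotheses of Lemma 5, using $\int|e^{z^2}|\,dt\le e^{1/4}\sqrt\pi<\pi$.

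**Marginals.** By (b), $\Psi$ is bounded on the strip $|u|\le\frac12$, so the integrand decays uniformly as $|t|\to\infty$. Its only pole is at $0$, with residue $v$. The residue theorem gives $w=v+w_{-\theta}$. Since $\theta^2S\le T/4$ and $\theta^{-1}\le2\sqrt{1+k}\le e^T$, property (b) yields

$$\|w-v\|\le\theta^{-1}\exp\bigl(-\tau\theta+c_0\theta^2S/2\bigr)\le e^{-(c_1-c_0-1)T}.$$

We have $k^3\le e^{3T}$ and $T\ge1$. Thus a large enough absolute constant $c_1$ ensures both $\|w\|\ge\frac12$ and $4c_0k^3\|w-v\|\le\eta$. By (a) and $\|\hat w-v\|\le2\|w-v\|$, the marginals of $P$ satisfy

$$|W_i'(y|x)-W_i(y|x)|\le2\|M_i(y|x)\|\,\|\hat w-v\|\le\eta\,W_i(y|x).$$

**Pointwise bound.** The seminorm $\|\cdot\|_{\mathbf y|\mathbf x}$ defined by $\bigotimes_iM_i(y_i|x_i)$ is multiplicative on product vectors. Apply the triangle inequality to the integral for $w$, on which $|z|\ge\frac12$. Property (c) gives

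$$P(\mathbf y|\mathbf x)\le4\|w\|_{\mathbf y|\mathbf x}^2\le4\exp\Bigl(\tau+\sum_i\bigl(C(W_i)+c_0\epsilon_i^3\bigr)\Bigr)Q(\mathbf y).$$

Lemma 5, which adds the shared bit, completes the proof. ∎

## V. Examples and Discussion

In this section, all attributes use the same matrix $W$. By Theorem 1, $\epsilon_{\rm sep}/k\to R(W)$ and $\epsilon_{\rm cen}/k\to C(W)$.

### A. Symmetric and Numeric Attributes

For the symmetric randomized response of [1], the uniform $Q$ attains (1), and $H_\gamma(W^x,Q)$ does not depend on $x$. Hence $R=C$. In that setting, neither access to the whole record nor entanglement improves the rate.

Without symmetry, correlated noise still gives a large gain at small levels. Every $W$ of level at most $\epsilon$ satisfies

$$R(W)\le\epsilon^2/8 .$$

To see this, take $Q(y)$ proportional to $\min_xW(y|x)$. For the seed pair of Lemma 1, the variable $\ell=\ln(\pi/\sigma)$ then lies in an interval of length $\epsilon$. Hoeffding's lemma gives $1=\mathbb E_\pi e^{-\ell}\le e^{-R(W,Q)+\epsilon^2/8}$.

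Neither this bound nor $\Delta$ depends on the alphabets. The approach of [1] therefore extends to numeric mechanisms at any finite discretization.

### B. Asymmetric Binary Attributes

For (4), put $\pi=(q+\delta,q-\delta,1-2q)$ and $\sigma=(q,q,1-2q)$ on the identity, negation, and zero functions. This is a seed pair with $Q(1)=q$, and its divergence is the bracket in (5). Lemma 1 and Theorem 1 then give

$$R(W)=(q+\delta)\ln\Bigl(1+\frac\delta q\Bigr)+(q-\delta)\ln\Bigl(1-\frac\delta q\Bigr).$$

For example, suppose the answer "yes" has probability $0.05$ or $0.15$. The cost per attribute is $\ln3\approx1.10$ for independent noise, $R\approx0.026$ for the best data-independent noise, and $C\approx0.015$ for a central party.

For fixed $q$ and $\delta\to0$, we have $R\sim\delta^2/q$ and $C\sim\delta^2/(2q(1-q))$, while the level of $W$ is $O(\delta)$. By Theorem 2, entanglement improves the rate by a factor tending to $2(1-q)$. An advantage thus appears already for $2\times2$ matrices, for every $q<\frac12$ and sufficiently small $\delta$.

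### C. The Worst Case

**Theorem 3.** *Let $a\ge2$. Every $W$ with $a$ inputs satisfies $R(W)\le aC(W)$. For every $a'\in(0,a)$, there is a $W$ with $a$ inputs and $a+1$ outputs such that $R(W)>a'C(W)$ and, for all sufficiently large $k$,*

$$\epsilon_{\rm sep}>a'\,\epsilon_{\rm ent}.$$

*Proof.* For the first claim, bound the maximum in (2) by the sum over $x$, and use a minimizer of (1).

For the second, we let the inputs differ at widely separated probability scales. Fix $r\in(0,\frac14)$. Put $q_j=r^{2j}$ for $1\le j\le a$, and $q_0=1-\sum_{j\ge1}q_j>\frac12$. Read the inputs $1,\dots,a$ cyclically, and define

$$d_j(x)=\mathbf 1[x=j]-\mathbf 1[x=j+1],\qquad W(j|x)=q_j+\delta r^jd_j(x)\quad(1\le j\le a).$$

Output $0$ takes the remaining probability. For small $\delta>0$, this matrix is positive and has level $O(\delta)$. In this proof, implicit constants may depend on $a$ and $r$.

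For each $x$, two of the outputs $j\ge1$ contribute $\delta^2$ each to $\sum_j(W(j|x)-q_j)^2/q_j$. Output $0$ contributes at most $2r^2\delta^2$, and the others contribute nothing. Taking $Q=(q_j)_j$ in (1) and expanding the divergence gives

$$C(W)\le(1+r^2)\delta^2+O(\delta^3).\tag{10}$$

By Theorem 2, a bound of the same form holds for $\limsup_k\epsilon_{\rm ent}/k$.

For any admissible separated mechanism, apply (3) with

$$\lambda(x|0)=\frac1a,\qquad \lambda(x|j)=\frac1a+\delta r^{-j}d_j(x),$$

which is a valid guessing rule for small $\delta$. Then $\Lambda(F)=1+\delta(A-B)$, where

$$A=\sum_{j=1}^ar^{-j}\mathbf 1[F(j)=j],\qquad B=\sum_{j=1}^ar^{-j}\mathbf 1[F(j+1)=j].$$

Admissibility gives $\mathbb E(A-B)=2a\delta$. The probability of an intersection is at most the smaller of the two probabilities, so

$$\mathbb EA^2,\ \mathbb EB^2\le\sum_{j,l=1}^ar^{|j-l|}+O(\delta)\le a(1+4r)+O(\delta).$$

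The variables $A,B$ are bounded and nonnegative, so $(A-B)^2\le A^2+B^2$. Uniformly over all distributions of $F$ with the prescribed marginals,

$$\mathbb E\ln\Lambda(F)\ge2a\delta^2-a(1+4r)\delta^2-O(\delta^3)=a(1-4r)\delta^2-O(\delta^3).\tag{11}$$

By (3), this is a lower bound on $\epsilon_{\rm sep}/k$ for every $k$, and hence on $R(W)$. Choose $r$ so that $a(1-4r)/(1+r^2)>a'$, and then take $\delta$ sufficiently small. Comparing (10) and (11) proves both assertions. ∎

## VI. Conclusion

We determined, up to the additive term $\Delta$, the best record-level privacy that data-independent noise can provide for prescribed distortion matrices on finite alphabets. This rate equals the central rate for the symmetric matrices of [1]. For general $a$-valued attributes it can be worse by a factor approaching $a$, and never by more. At levels at most $1$, shared entanglement recovers the central rate up to a cubic term, without communication.

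Our results have limitations. We make no efficiency claim for computing the exact corrections in Lemma 5 or for preparing the entangled state. The constants in Theorem 2 are large, so its advantage is established only for small levels and many attributes. All guarantees assume that the shared resource is hidden from the observer.

Open questions include the exact entangled rate at a fixed privacy level and the best rate when some holders reveal their shares.

## References

[1] A. Yamamoto and T. Shibuya, "Privacy-optimized randomized response for sharing multi-attribute data," arXiv:2402.07584, 2024.

[2] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, 1965.

[3] Y. Wang, X. Wu, and D. Hu, "Using randomized response for differential privacy preserving data collection," *EDBT/ICDT Workshops*, 2016.

[4] B. G. Greenberg, A.-L. A. Abul-Ela, W. R. Simmons, and D. G. Horvitz, "The unrelated question randomized response model: Theoretical framework," *J. Amer. Statist. Assoc.*, 1969.

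[5] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," *PODS*, 2018.

[6] O. Ohrimenko, A. Wirth, and H. Wu, "Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data," arXiv:2112.12279, 2021.

[7] "Locally differentially private frequency estimation via joint randomized response," arXiv:2505.10349, 2025.

[8] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

[9] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

[10] G. Gour, "Uniqueness and optimality of dynamical extensions of divergences," arXiv:2006.13340, 2020.

[11] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

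[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[13] X. Wang, P. Sadeghi, and G. Shi, "How entanglement reshapes the geometry of quantum differential privacy," arXiv:2601.19126, 2026.

[14] D. Alabi and E. T. Khabiboulline, "Quantum advantage for two-party differential privacy," arXiv:2610.02113, 2026.

[15] J. Tura, R. Augusiak, A. B. Sainz, T. Vértesi, M. Lewenstein, and A. Acín, "Detecting nonlocality in many-body quantum states," *Science*, 2014.

[16] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[17] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.
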